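# The Price of Task Confusion in Class-Incremental Learning: Matching Bounds on What the Diagonal Blocks Determine

Claude

*Autonomous unpublished manuscript*

## Abstract

A discriminative class-incremental learner that forgets nothing still never compares classes from different tasks. Khademi Nori and Kim showed that this task confusion can make it suboptimal, and hypothesized that its accuracy on $T$ tasks is at most $1/T$. We determine how much of the loss can be repaired. Suppose that tasks have $C$ classes each, the class order is random, the features have dimension $d$, and the within-task softmax heads may be post-processed in any way using unlabeled inputs. The minimax excess error over joint training is then $\Theta(\min\{1,\sqrt{d/C}\})$, except that our bounds differ by up to $\sqrt{\log T}$ when $d<C<d\log^3T$. The upper bound holds for every feature distribution and uses no cross-task labels, exemplars or generative model. The $1/T$ ceiling holds in the worst case if the order is fixed, or if $d$ far exceeds the number of classes.

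## 1 Introduction

In class-incremental learning (class-IL), classes arrive in disjoint tasks, and the final model must choose among all of them without being told the task. Such a model can lose what it learned earlier, which is catastrophic forgetting (CF). It can also fail to separate classes that it never saw together, which is task confusion (TC) [4].

Khademi Nori and Kim [1] separate the two by arranging the loss in a $T\times T$ block matrix. A *CF-optimal* model minimizes the diagonal blocks. Their Infeasibility Theorem says that this model is suboptimal if the diagonal and total losses are incompatible, an assumption that already requires their minimizers to differ. Their Hypothesis 1 caps its accuracy at $1/T$, and they leave open why some experiments exceed the cap.

These statements do not say whether the cross-task information is absent from a CF-optimal model or merely unused. We therefore ask how well the *best possible* procedure can do when the diagonal blocks are its only source of supervision.

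Two recent studies are closest to this question.

- Khademi Nori and Wang [2] bound TC by a quantity that decays exponentially in a Mahalanobis margin. They assume Gaussian classes and heads built from class statistics. We assume neither, and we need no margin.
- The same authors [3] show that within-task cross-entropy heads differ from the joint head by one offset per task. For Gaussian classes with shared covariance, they remove the offsets using stored class statistics. Their negative examples concern the uncorrected head. Our lower bounds hold against every correction based on the heads and unlabeled data.

We make three contributions.

- The **Recovery Theorem** removes TC up to excess error $O(\sqrt{d/C})$ when $C\ge d\log^3T$, using polylogarithmically many unlabeled inputs per class. A second version covers arbitrary, imperfectly trained heads.
- The **Quantitative Infeasibility Theorem** shows that this rate cannot be improved, even with exact knowledge of the input distribution.
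- The **Ceiling Theorem** proves a worst-case form of Hypothesis 1 in high dimension. Two corollaries show that recovery needs both the random order and the unlabeled inputs.

Lemmas 1 to 4 lead to the upper bounds, Theorems 1 and 2. Lemma 5 underlies the lower bounds, Theorems 3 and 4, as well as Corollaries 2 and 3. Corollary 1 combines the two sides. Further related work is in Appendix G.

## 2 Mathematical framework for correcting task confusion

There are $N=TC$ classes, with $T,C\ge2$, and the features lie in $\mathbb R^d$, with $d\ge4$. We write $\kappa=d/C$. Logarithms are natural, and $K$ is an absolute constant that may change from line to line.

**Definition 1** (Balanced Instance)**:** *A balanced instance is a law of $(X,Y)$ on $\mathbb R^d\times[N]$ such that, for some $w_1,\dots,w_N\in\mathbb R^d$,*

$$P(Y=y\mid X=x)\propto e^{w_y\cdot x},\qquad \frac1{2N}\le P(Y=y)\le\frac2N .$$

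The law of $X$ and the size of the weights are otherwise unrestricted. A constant coordinate supplies biases, so the Gaussian model of [3] is included. Joint training at the population level attains the Bayes error $\mathrm{err}^*$.

The *class order* is a map $\tau:[N]\to[T]$ that gives each task $C$ classes. Unless stated otherwise, it is drawn uniformly after the instance is fixed, as in benchmarks that shuffle the classes.

As in [3], we take the $t$th diagonal block to be the population cross-entropy within task $t$. Its minimizers reproduce the within-task posterior, so they compute the logits $u_y\cdot x$ with

$$u_y=w_y+g_{\tau(y)}$$

for some $g_1,\dots,g_T\in\mathbb R^d$. We call these the *CF-optimal heads*. For definiteness, the $u_y$ of each task sum to zero. The upper bound holds for any $g$.

**Definition 2** (Corrector)**:** *A corrector receives $\tau$, the CF-optimal heads and $m$ independent unlabeled copies of $X$. It outputs an arbitrary classifier $f:\mathbb R^d\to[N]$. The price of task confusion is*

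$$\mathcal E_m=\inf_{\text{correctors}}\ \sup_{\text{balanced instances}}\ \mathbb E\,[\mathrm{err}(f)-\mathrm{err}^*],$$

*where $\mathrm{err}(f)=P(f(X)\ne Y)$, and the expectation is over $\tau$, the sample and the corrector's randomness.*

The unlabeled inputs could be those seen at deployment. They are not part of the protocol in [1], so allowing them makes our lower bounds stronger. Corollary 2 shows that the upper bound requires them.

### 2.1 What can be recovered

If many classes are dealt into tasks at random, no task collects all the animals or all the vehicles. The true task is then nearly unpredictable by a linear function of the features. The first lemma makes such statements uniform over a family of tests. For measures $M',M$ and a family of sets $\mathcal A$, put

$$\mathrm{dev}_\epsilon(M',M)=\sup_{A\in\mathcal A}\big(|M'(A)-M(A)|-\epsilon M(A)\big)_+ .$$

**Lemma 1** (Random Order Lemma)**:** *Let $(\omega,Y)$ be a random pair with $P(Y=y)\le2/N$ for all $y$. Place a set $S$ of $n\ge N/2$ classes into $n$ given slots by an independent uniform bijection. Each slot belongs to a task, and $\tau(y)$ is the task that $y$ receives. Define*

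$$M_\tau(A)=P\big(Y\in S,\ (\omega,\tau(Y))\in A\mid\tau\big),\qquad M=\mathbb E M_\tau .$$

*If $\mathcal A$ has VC dimension at most $V$, where $V\ge1$, then for $0<\epsilon\le1$,*

$$\mathbb E\,\mathrm{dev}_\epsilon(M_\tau,M)\le\frac{KV}{N\epsilon}\log\Big(e+\frac{N\epsilon^2}V\Big).$$

*Proof: See Appendix A.* □

Our tests are rank statistics. For $v=(v_1,\dots,v_T)\in(\mathbb R^d)^T$, let $R_v(x,t)\in[T]$ be the rank of $v_t\cdot x$ among $v_1\cdot x,\dots,v_T\cdot x$, in increasing order with ties broken by index. For an integer $J\ge1$, let

$$\psi(r)=\sum_{k=1}^J\frac{(1-r/T)^k}{k}\quad(0\le r\le T),\qquad \bar\psi=\frac1T\sum_{r=1}^T\psi(r).$$

The function $\psi$ is decreasing. It truncates the series for $\log(T/r)$, and is a version of Savage's rank scores [7].

**Definition 3** (Rank Corrector)**:** *Given logits $h_y(x)$ and offsets $b\in(\mathbb R^d)^T$, let $f_b(x)$ maximize $h_y(x)+b_{\tau(y)}\cdot x$, with ties broken by class index. In the soft version, $q_b(\cdot\mid x)$ is the softmax of these scores. In the hard version, it is the point mass at $f_b(x)$. The imbalance of $b$ is*

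$$\Delta(b)=\sup_v\Big|\,\mathbb E_X\sum_y q_b(y\mid X)\,\psi\big(R_v(X,\tau(y))\big)-\bar\psi\,\Big| .$$

*Let $\hat\Delta$ be the same quantity with $\mathbb E_X$ replaced by the average over the unlabeled sample. The rank corrector outputs $f_{\hat b}$, where $\hat\Delta(\hat b)\le\inf_b\hat\Delta(b)+\sqrt\kappa$.*

In words, it adjusts the offsets until the predicted task looks as unpredictable as a random order would make it. The next two lemmas show that the true labels pass this test, and that the test can be run on a sample.

**Lemma 2** (Balance Lemma)**:** *Suppose that $P(Y=y)\le2/N$ for all $y$ and that $J\le1/\kappa$. Then*

$$\Delta^*:=\sup_v\big|\mathbb E[\psi(R_v(X,\tau(Y)))\mid\tau]-\bar\psi\big|\quad\text{satisfies}\quad\mathbb E\Delta^*\le K\sqrt\kappa .$$

**Lemma 3** (Sampling Lemma)**:** *If $J\le C$ and $m\ge N\log^3N$, then $\mathbb E\sup_b|\hat\Delta(b)-\Delta(b)|\le K\sqrt\kappa$. This holds in both versions, for every $\tau$ and all logits $h$.*

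*Proof: See Appendix B for both lemmas.* □

The main step is the converse: offsets that pass the test give nearly correct predictions. Fix a balanced instance. Let $Z_y=w_y\cdot X+\gamma_y$, where the $\gamma_y$ are independent standard Gumbel variables. We may take $Y=\arg\max_yZ_y$. For $v\in(\mathbb R^d)^T$, define

$$Y_v=\arg\max_y\,(Z_y+v_{\tau(y)}\cdot X),\qquad e(v)=P(Y_v\ne Y\mid\tau),$$

$$\Gamma(v)=\mathbb E\big[\psi(R_v(X,\tau(Y)))-\psi(R_v(X,\tau(Y_v)))\mid\tau\big].$$

Thus $Y_v$ is a draw from the softmax model whose offsets are wrong by $v$.

**Lemma 4** (Rank Gain Lemma)**:** *If $\kappa\log T\le1$, then*

$$\mathbb E\sup_v\,\big(e(v)-108\,\Gamma(v)\big)\le K\big(J^{-1}+(\kappa\log T)^{3/4}\big).$$

*Proof: See Appendix C.* □

A wrong offset can only move a prediction to a task that it ranks higher, so the error $v$ is itself a test that detects the error. This alone would lose a factor of $T$, since each mistake might climb a single rank. The lemma shows that under a random order, a constant fraction of the mistakes at least double the rank, up to the stated remainder. This holds even if $v$ is chosen after seeing $\tau$.

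**Theorem 1** (Recovery Theorem)**:** *Let $C\ge d$ and $m\ge N\log^3N$. On every balanced instance, the soft rank corrector with $J=\lfloor C/d\rfloor$, applied to the CF-optimal heads, satisfies*

$$\mathbb E\,[\mathrm{err}(f_{\hat b})-\mathrm{err}^*]\le K\left[\sqrt{\frac dC}+\Big(\frac{d\log T}C\Big)^{3/4}\right].$$

*The same bound holds for the expected total variation distance between $q_{\hat b}(\cdot\mid X)$ and the true $N$-class posterior.*

*Proof: See Appendix D.* □

Theorem 1 uses exact heads and a correctly specified model. At a slower rate, both assumptions can be dropped.

**Theorem 2** (Robust Recovery Theorem)**:** *Let $(X,Y)$ have any law with $P(Y=y)\le2/N$ for all $y$. Before $\tau$ is drawn, fix an arbitrary head $h^S:\mathbb R^d\to\mathbb R^S$ for every set $S$ of $C$ classes. Each task uses the head of its own set. Put $\mathrm{opt}=\mathbb E\inf_b\mathrm{err}(f_b)$. If $C\ge d$ and $m\ge N\log^3N$, the hard rank corrector with $J=1$ satisfies*

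$$\mathbb E\,\mathrm{err}(f_{\hat b})\le K\big[\sqrt{\mathrm{opt}}+\kappa^{1/4}+(\kappa\log T)^{3/4}\big].$$

*Proof: See Appendix D.* □

By conditioning on the training data, Theorem 2 covers nonlinear heads trained by any algorithm on finite samples from their own task. If labeled data from all tasks could align such heads to small error, then unlabeled data can too, once $C\gg d\log T$.

### 2.2 What cannot be recovered

All our lower bounds use one device. A *gated experiment* divides the classes into groups, which need not be related to the tasks, and gives each group $G$ its own unit vector $p_G\in\mathbb R^2$. The input is $X=(p_G,X')$, with a fixed law. Each class has a random vector $\xi_y\in\mathbb R^{d-2}$, and $\xi$ is independent of $(\tau,X)$. The *hard label* is $\bar Y=\arg\max_{y\in G}\xi_y\cdot X'$, assumed almost surely unique.

**Lemma 5** (Gating Lemma)**:** *Suppose that a gated experiment has two properties.*

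1. *With probability at least $1-\delta$ over $\xi$, every $P(\bar Y=y\mid\xi)$ lies in $(1/(2N),2/N)$.*
2. *No rule that sees only $\tau$, $X$ and the within-task differences $\xi_y-\xi_{y'}$ guesses $\bar Y$ with probability above $\alpha$.*

*Then for every corrector, every $m$ and every $\epsilon>0$, there is a balanced instance with $\mathrm{err}^*\le\epsilon$ on which the expected accuracy is at most $\alpha/(1-\delta)+\epsilon$. This holds even if the corrector is told the law of $X$.*

*Proof: See Appendix E.* □

**Theorem 3** (Quantitative Infeasibility Theorem)**:** *For every $m$, and even if the corrector is told the law of $X$,*

$$\mathcal E_m\ge\frac1{8\pi}\sqrt{\frac{\min\{d-3,\,C\}}C}.$$

*The hard instances can have arbitrarily small Bayes error.*

*Proof: See Appendix E.* □

In the construction, the classes come in look-alike pairs, such as wolf and husky. Each pair is told apart along one of about $d$ directions. A task has only about $C/d$ classes that say much about its offset in a given direction, so that offset remains uncertain by about $\sqrt{d/C}$.

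**Corollary 1** (Minimax Rate Corollary)**:** *Let $m\ge N\log^3N$. If $C\le d$ or $C\ge d\log^3T$, then*

$$\mathcal E_m=\Theta\big(\min\{1,\sqrt{d/C}\}\big)$$

*with absolute constants. In the remaining range, $K^{-1}\sqrt{d/C}\le\mathcal E_m\le K\sqrt{d\log T/C}$.*

*Proof:* Combine Theorems 1 and 3 with $\mathcal E_m\le1$. The term $(\kappa\log T)^{3/4}$ is at most $\sqrt\kappa$ if $\kappa\log^3T\le1$, and at most $\sqrt{\kappa\log T}$ if $\kappa\log T\le1$. □

When $d$ is much larger than $C$, the accuracy falls toward that of guessing the task.

**Theorem 4** (Ceiling Theorem)**:** *For every corrector, even one told the law of $X$, and every $\epsilon>0$, there is a balanced instance with $\mathrm{err}^*\le\epsilon$ on which the expected accuracy is at most*

$$\frac1T+K\,\frac{C\log^2N}d .$$

*Proof: See Appendix E.* □

## 3 Optimality analysis of correction strategies

Table 1 collects the worst-case behavior of the best corrector on instances where joint training is almost perfect.

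| Class order | Unlabeled inputs | Regime | Best worst-case accuracy | Source |
|---|---|---|---|---|
| random | yes | $C\ge d\max\{1,\log^3T\}$ | $1-\Theta(\sqrt{d/C})$ | Corollary 1 |
| random | yes | $d\gg C\log^2N$ | $1/T+o(1)$ | Theorem 4 |
| random | yes | $d\gg N\log^2N$ | $(1+o(1))/T$ | Theorem 4 |
| random | no | all $d\ge4$ | at most $13/16$ | Corollary 2 |
| fixed | yes | all $d\ge4$ | $1/T$ | Corollary 3 |

*Table 1: What the diagonal blocks determine. Guessing a task and using its head always achieves at least $1/T$ of the joint accuracy.*

### 3.1 Regularization and confidence strategies

In [1], the ideal outcome of regularization or distillation is a CF-optimal model. One can then infer the task from the confidence or entropy of its heads. Every such rule is a corrector with $m=0$.

**Corollary 2** (Unlabeled Data Corollary)**:** *For all $T,C\ge2$ and $d\ge4$, we have $\mathcal E_0\ge3/16$.*

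*Proof: See Appendix F.* □

Larger tasks therefore cannot make any of these rules optimal.

### 3.2 Bias-correction strategies

Corollary 4 of [1] argues that bias correction cannot reach optimality, the reason given being that it adjusts few parameters. Theorem 1 shows that one offset vector per task, a $1/C$ fraction of the head's parameters, is enough to approach optimality. Where Corollary 1 is tight, no more elaborate post-processing has a better rate. This conclusion depends on the order.

**Corollary 3** (Fixed Order Corollary)**:** *Fix any class order. For every corrector, every $m$ and every $\epsilon>0$, there is a balanced instance in $\mathbb R^4$ with $\mathrm{err}^*\le\epsilon$ on which the expected accuracy is at most $1/T+\epsilon$.*

*Proof: See Appendix F.* □

Shuffling the classes can thus raise the best worst-case accuracy from $1/T$ to nearly one.

### 3.3 Generative strategies

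Theorems 3 and 4 hold when the law of $X$ is known, so even a perfect unconditional generator does not avoid them. Generative classifiers and conditional replay are outside their scope because they keep information about $X$ *given the label*.

Little such information is needed. The joint cross-entropy of $q_b$, as a function of $b$ and up to a constant, depends on the labels only through the $T$ vectors $\mathbb E[X\mathbf 1\{\tau(Y)=t\}]$. This is the mean-operator observation of [9]. Theorem 1 shows that for large random tasks, even these vectors need not be stored.

## 4 Broader picture and conclusion

The price of task confusion is governed by the ratio of feature dimension to task size. When $d\gg C$, as in common benchmarks with pretrained features, the Infeasibility Theorem holds in a strong worst-case form: no post-processing recovers the missing comparisons. When $C\gg d\log T$ and the order is random, the diagonal blocks and unlabeled inputs nearly determine the joint classifier.

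Our upper bounds are statistical, and we give no efficient algorithm for minimizing $\hat\Delta$. We also leave open the factor $\sqrt{\log T}$ in the middle range of Corollary 1, and the optimal rate in Theorem 2.

## Appendix A

We use two published facts, with the usual measurability conventions for suprema.

**Fact 1** ([10], in the form of [11])**.** There is a constant $K_0\ge1$ with the following property. Let $\hat M$ be the empirical measure of $k$ independent draws from a probability measure $M$, and let $\mathcal A$ have VC dimension at most $V$. If $p,\epsilon\in(0,1]$, $s>0$ and $k\ge K_0(V\log(e/p)+s)/(\epsilon^2p)$, then with probability at least $1-e^{-s}$,

$$|\hat M(A)-M(A)|\le\epsilon\max\{M(A),p\}\quad\text{for all }A\in\mathcal A .$$

**Fact 2** ([12])**.** Let a family of sets be indexed by a parameter in $\mathbb R^D$. Suppose that, for each point, membership is determined by the signs of $\ell$ affine functions of the parameter. Then the VC dimension is at most $KD\log(2\ell)$. The functions and the rule combining their signs may depend on the point.

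Fact 1 implies

$$\mathbb E\,\mathrm{dev}_\epsilon(\hat M,M)\le\frac{KV}{k\epsilon}\log\Big(e+\frac{k\epsilon^2}V\Big).\tag{1}$$

To see this, let $L$ be the logarithm in (1) and put $p=K_0(2VL+s)/(k\epsilon^2)$. If $p\le1$, then $\log(e/p)\le2L$, so $\mathrm{dev}_\epsilon\le\epsilon p$ with probability at least $1-e^{-s}$. If $p>1$, apply Fact 1 with $(1,\epsilon\sqrt p)$ in place of $(p,\epsilon)$. This bounds every deviation by $\epsilon\sqrt p\le\epsilon p$, a bound that is trivial if $\epsilon\sqrt p>1$. Integrating over $s$ gives (1).

Taking $\epsilon=\min\{1,\sqrt{V/k}\}$ also gives the familiar bound

$$\mathbb E\sup_A|\hat M(A)-M(A)|\le K\sqrt{V/k}.\tag{2}$$

### Random Order Lemma (Lemma 1)

We couple the random bijection to an independent sample. Draw $k=\lceil n/8\rceil$ independent uniform pairs $(y_i,s_i)$, each consisting of a class in $S$ and a slot. Call a pair *good* if no other pair shares its class or its slot. Each pair is good with probability at least $1-2(k-1)/n\ge3/4$. Extend the good pairs uniformly at random to a bijection $\phi$.

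The construction is invariant under separate relabelings of classes and slots, so $\phi$ is uniform. Given $\phi$, the law of $(y_i,s_i)$ is invariant under the relabelings that preserve $\phi$. These have two orbits: the graph of $\phi$ and its complement. The probability $a\ge3/4$ of the graph is the same for every $\phi$. The conditional law is therefore

$$\lambda\,\mathrm{Unif}(\text{graph of }\phi)+(1-\lambda)\,\mathrm{Unif}(\text{all pairs}),\qquad\lambda=\frac{a-1/n}{1-1/n}\ge\frac12 .$$

Next draw $\omega_i$ from the measure $\frac n2P(\omega\in\cdot\,,Y=y_i)$. This measure has mass at most one, and we put the remaining mass on a dummy point that belongs to no set. Let $\hat M$ be the empirical measure of the points $(\omega_i,\text{task of }s_i)$.

These points are independent, and their common law agrees with $M/2$ on $\mathcal A$. Moreover,

$$\mathbb E[\hat M(A)-M(A)/2\mid\phi]=\tfrac\lambda2\,\big(M_\tau(A)-M(A)\big).$$

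Jensen's inequality gives $\mathbb E\,\mathrm{dev}_\epsilon(M_\tau,M)\le4\,\mathbb E\,\mathrm{dev}_{\epsilon/2}(\hat M,M/2)$. The lemma follows from (1), since $N/16\le k\le N$. □

## Appendix B

### Balance Lemma (Lemma 2)

Use Lemma 1 with $S=[N]$ and $\omega=X$. Under $M$, the task is uniform and independent of $X$. For $k\le J$ and $\mathbf s\in[T]^k$, let

$$A_{v,\mathbf s}=\{(x,t):R_v(x,s_i)>R_v(x,t)\text{ for all }i\le k\}.$$

The average of its indicator over $\mathbf s$ is $(1-R_v(x,t)/T)^k$. In particular, the average of $M(A_{v,\mathbf s})$ is $\frac1T\sum_r(1-r/T)^k\le1/k$.

For fixed $\mathbf s$, Fact 2 bounds the VC dimension of $\{A_{v,\mathbf s}\}_v$ by $KTd\log(2k)$. Apply Lemma 1 to each of these families with $\epsilon=\sqrt{k\kappa}\le1$, and average over $\mathbf s$:

$$\mathbb E\sup_v\Big|\mathbb E\Big[\Big(1-\frac{R_v(X,\tau(Y))}T\Big)^k\Bigm|\tau\Big]-\frac1T\sum_r\Big(1-\frac rT\Big)^k\Big|\le\frac\epsilon k+\frac{K\kappa\log^2(2k)}\epsilon\le K\sqrt{\frac\kappa k}\,\log^2(2k).$$

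Multiply by $1/k$ and sum over $k$. The series $\sum_kk^{-3/2}\log^2(2k)$ converges, which proves the lemma. □

### Sampling Lemma (Lemma 3)

In the soft version, attach an independent Gumbel vector to each input, and let $\tilde Y_b$ maximize $h_y(X)+b_{\tau(y)}\cdot X+\gamma_y$. In the hard version, let $\tilde Y_b=f_b(X)$. In both cases $\tilde Y_b$ has conditional law $q_b(\cdot\mid X)$. By Jensen's inequality, it suffices to bound the uniform deviation, over $(b,v)$, of the empirical mean of $\psi(R_v(X,\tau(\tilde Y_b)))$.

On $[T]$ we have $\psi(r)=\sum_{i<T}(\psi(i)-\psi(i+1))\mathbf 1\{r\le i\}$. The coefficients are nonnegative and sum to $\psi(1)\le1+\log J\le2\log N$.

For fixed $i$, the event $\{R_v(X,\tau(\tilde Y_b))\le i\}$ is determined by the signs of at most $2T^2$ affine functions of $(b,v)$. These compare the values $v_t\cdot X$, and the best scores of the tasks. By Fact 2 and (2), the expected deviation is at most $K\log N\sqrt{Td\log T/m}\le K\sqrt\kappa$. □

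## Appendix C

### Rank Gain Lemma (Lemma 4)

Let $\omega=(X,\gamma)$, and abbreviate $R_v(X,t)$ to $R(t)$. For fixed $\tau$ and $v$, ties among the scores have probability zero. If $Y_v\ne Y$, then $Z_Y>Z_{Y_v}$, and hence $v_{\tau(Y_v)}\cdot X>v_{\tau(Y)}\cdot X$. So every mistake crosses tasks and raises the rank. In particular, the integrand of $\Gamma(v)$ is nonnegative.

**Marking half of the classes.** In each task, independently mark a uniformly random set of $\lfloor C/2\rfloor$ classes. Let $B$ be the set of marked classes. Say that task $t$ *loses at* $\omega$ if

$$Z_Y+v_t\cdot X<\max_{j\in B}\,(Z_j+v_{\tau(j)}\cdot X).$$

This means that a marked class would beat the true class if the true class were in task $t$. The losing tasks are those with $R(t)\le\theta$, for some integer $\theta=\theta_v(\omega)\ge0$. Define

$$L_v=\{(\omega,t):R(t)\le\theta\},\qquad L'_v=\{(\omega,t):R(t)\le\lceil\theta/2\rceil,\ \theta\ge T/J\}.$$

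These sets depend on the order only through $B$ and $\tau|_B$. Given $B$ and $\tau|_B$, the unmarked classes fill the remaining slots by a uniform bijection. Let $M_\tau$ and $M$ be the measures of Lemma 1 under this conditioning, with $S=[N]\setminus B$.

All tasks have equally many remaining slots. Under $M$, the task is therefore uniform and independent of $\omega$, and so

$$M(L_v)\le2M(L'_v)+1/J.\tag{3}$$

**Mistakes are counted by $L_v$.** Fix $\tau$ and $\omega$ with $Y_v\ne Y$. The two classes lie in different tasks. With probability $\lfloor C/2\rfloor\lceil C/2\rceil/C^2\ge2/9$, the class $Y_v$ is marked and $Y$ is not. In that case $\tau(Y)$ loses. Thus

$$\tfrac29\,e(v)\le\mathbb E_B\,M_\tau(L_v),\tag{4}$$

where $\mathbb E_B$ averages over the marks with $\tau$ fixed.

**Points of $L'_v$ give a constant gain.** The task $\tau(Y_v)$ never loses, because

$$Z_Y+v_{\tau(Y_v)}\cdot X\ \ge\ Z_{Y_v}+v_{\tau(Y_v)}\cdot X\ \ge\ \max_{j\in B}(Z_j+v_{\tau(j)}\cdot X).$$

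Suppose that $(\omega,\tau(Y))\in L'_v$. Then $R(\tau(Y))\le(\theta+1)/2$ and $R(\tau(Y_v))\ge\theta+1$. With $a=(\theta+1)/T\in[1/J,1]$, the integrand of $\Gamma(v)$ is at least

$$\psi(aT/2)-\psi(aT)=\int_{a/2}^a\frac{1-(1-u)^J}u\,du\ge(1-e^{-1/2})\log2>\frac14 .$$

Hence, for every $B$,

$$M_\tau(L'_v)\le4\,\Gamma(v).\tag{5}$$

**Uniformity in $v$.** Membership in $L_v$ or $L'_v$ is determined by the signs of the following affine functions of $v$, for $s,s'\in[T]$:

$$(v_s-v_{s'})\cdot X,\qquad Z_Y+(v_s-v_{s'})\cdot X-\max_{j\in B,\ \tau(j)=s'}Z_j .$$

By Fact 2, both families have VC dimension at most $KTd\log T$. Let $\Xi$ be the larger of their two values of $\mathrm{dev}_{1/2}(M_\tau,M)$. With $z=\kappa\log T\le1$, Lemma 1 gives $\mathbb E\,\Xi\le Kz\log(e+1/z)\le Kz^{3/4}$.

By (3) and the definition of $\Xi$, for all $v$ simultaneously,

$$M_\tau(L_v)\le\tfrac32M(L_v)+\Xi\le3M(L'_v)+\tfrac3{2J}+\Xi\le6M_\tau(L'_v)+\tfrac3{2J}+7\,\Xi .$$

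Together with (4) and (5), this gives $e(v)\le108\,\Gamma(v)+K(J^{-1}+\mathbb E_B\Xi)$ for all $v$. Taking the expectation over $\tau$ proves the lemma. □

## Appendix D

Write $\delta_m=\sup_b|\hat\Delta(b)-\Delta(b)|$. By the choice of $\hat b$, for every $b$,

$$\Delta(\hat b)\le\Delta(b)+2\delta_m+\sqrt\kappa .\tag{6}$$

Both theorems are trivial if $z=\kappa\log T>1$, so assume $z\le1$.

### Recovery Theorem (Theorem 1)

Here $h_y(x)=(w_y+g_{\tau(y)})\cdot x$. Thus $q_{-g}$ is the true posterior $\eta$, and $\Delta(-g)=\Delta^*$.

Put $v=g+\hat b$. On a fresh input, $Y_v$ has conditional law $q_{\hat b}(\cdot\mid X)$. Using this $v$ as the test in both $\Delta^*$ and $\Delta(\hat b)$, and then applying (6), we get

$$\Gamma(v)\le\Delta^*+\Delta(\hat b)\le2\Delta^*+2\delta_m+\sqrt\kappa .$$

Lemmas 2 to 4, together with $1/J\le2\kappa$, give $\mathbb E\,e(v)\le K(\sqrt\kappa+z^{3/4})$.

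The pair $(Y,Y_v)$ is a coupling of $\eta(\cdot\mid X)$ and $q_{\hat b}(\cdot\mid X)$, so $e(v)$ bounds their mean total variation distance. Finally, let $y^*$ maximize $\eta$ and let $\hat y$ maximize $q=q_{\hat b}$ at a given input. Then

$$\eta(y^*)-\eta(\hat y)\le\eta(y^*)-q(y^*)+q(\hat y)-\eta(\hat y)\le\|\eta-q\|_1 .$$

The excess error is therefore at most $2e(v)$. □

### Robust Recovery Theorem (Theorem 2)

For each $\tau$, choose $b^*$ with $\mathrm{err}(f_{b^*})\le\inf_b\mathrm{err}(f_b)+\sqrt\kappa$. Put $v=\hat b-b^*$ and

$$D(x)=\big(R_v(x,\tau(f_{\hat b}(x)))-R_v(x,\tau(f_{b^*}(x)))\big)/T .$$

If the two predictions differ, then $D(x)>0$. Indeed, adding their two optimality inequalities gives $v_{\tau(f_{\hat b}(x))}\cdot x\ge v_{\tau(f_{b^*}(x))}\cdot x$. Equality would make the two classes tie under both offsets, which the common tie-breaking rule excludes.

Since $\psi(r)=1-r/T$ lies in $[0,1]$, we have $\Delta(b^*)\le\Delta^*+\mathrm{err}(f_{b^*})$. Also $\mathbb E_XD\le\Delta(b^*)+\Delta(\hat b)$. By (6) and Lemmas 2 and 3,

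$$\mathbb E D\le K(\mathrm{opt}+\sqrt\kappa).\tag{7}$$

We claim that, for each $\beta>0$,

$$\mathbb E\sup_{b,v}P\big(0<R_v(X,\tau(f_b(X)))-R_v(X,\tau(Y))\le\beta T\mid\tau\big)\le16\beta+Kz^{3/4}.\tag{8}$$

To prove it, mark $\lfloor T/2\rfloor$ whole tasks at random. For two given distinct tasks, the first is marked and the second is not with probability at least $1/4$. Condition on the marked tasks and their classes, which fixes their heads. Let $s_b(x)$ be the task of the best class in a marked task under offsets $b$, and let

$$A_{b,v}=\{(x,t):0<R_v(x,s_b(x))-R_v(x,t)\le\beta T\}.$$

Apply Lemma 1 with $\epsilon=1$ to the classes of the unmarked tasks. Under $M$, the task is uniform over at least $T/2$ values, so $M(A_{b,v})\le2\beta$. Fact 2 bounds the VC dimension by $KTd\log T$. Hence $\mathbb E\sup_{b,v}M_\tau(A_{b,v})\le4\beta+Kz^{3/4}$. If $\tau(f_b(x))$ is marked, it equals $s_b(x)$. Multiplying by four gives (8).

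If $f_{\hat b}(X)\ne Y$, then either $f_{b^*}(X)\ne Y$, or $D(X)>\beta$, or the event in (8) occurs for $(\hat b,v)$. By Markov's inequality and (7),

$$\mathbb E\,\mathrm{err}(f_{\hat b})\le\mathrm{opt}+\sqrt\kappa+K(\mathrm{opt}+\sqrt\kappa)/\beta+16\beta+Kz^{3/4}.$$

Take $\beta=(\mathrm{opt}+\sqrt\kappa)^{1/2}$. □

## Appendix E

### Gating Lemma (Lemma 5)

For $y\in G$, set $w_y=(\Lambda^2p_G,\Lambda\xi_y)$, and draw $Y$ from the resulting softmax. We have $p_G\cdot p_{G'}<1$ for $G\ne G'$. Dominated convergence therefore gives $P(Y\ne\bar Y\mid\xi)\to0$ almost surely as $\Lambda\to\infty$.

Let $\mathcal G$ be the event that the instance is balanced and $P(Y\ne\bar Y\mid\xi)\le\epsilon/2$. By property 1, $\liminf_\Lambda P(\mathcal G)\ge1-\delta$.

The centered heads are functions of $\tau$ and the within-task differences of $\xi$. The law of $X$ is fixed, so the unlabeled sample is independent of $\xi$. By property 2, the corrector guesses $\bar Y$ with probability at most $\alpha$. For some $\xi\in\mathcal G$, it then does so with probability at most $\alpha/P(\mathcal G)$. Passing from $\bar Y$ to $Y$ adds at most $\epsilon/2$, and we take $\Lambda$ large. □

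### Quantitative Infeasibility Theorem (Theorem 3)

**The experiment.** Let $D=\min\{d-3,C\}$. Divide the classes into pairs, with one singleton if $N$ is odd. Color the pairs with $D$ colors as evenly as possible, and give each class the color of its pair.

Choose group $G$ with probability $|G|/N$. For a pair of color $i$, let $X'=(s,\sigma e_i)\in\mathbb R^{1+D}$, where $s\sim N(0,1)$ and $\sigma$ is an independent uniform sign. For the singleton, let $X'=0$. Unused coordinates are zero.

Let $\xi_y=(\pm\frac12,\zeta_y)$, with opposite signs within each pair. The entries $\zeta_{y,i}$ are independent centered Gaussians. Their variance is $1$ if $y$ has color $i$, and $D$ otherwise.

On a pair $(y,y')$ of color $i$, where $y$ has the plus sign, the hard label is decided by the sign of

$$W=s+\sigma(\zeta_{y,i}-\zeta_{y',i}).$$

Given $\xi$, this variable is symmetric. Every class therefore has mass exactly $1/N$, and we may take $\delta=0$.

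**What remains hidden.** Condition on $\tau$, $\sigma$ and the pair, and suppose that $t=\tau(y)\ne\tau(y')$. Let $n$ be the number of classes of color $i$ in task $t$. Let $\bar\zeta$ be the average of the $\zeta_{j,i}$ over the classes $j$ of task $t$, weighted by inverse variances. Its variance is

$$\rho=\big(n+(C-n)/D\big)^{-1}.$$

Its covariance with each of these $\zeta_{j,i}$ is also $\rho$. Hence $\bar\zeta$ is independent of all the residuals $\zeta_{j,i}-\bar\zeta$.

Reveal to the rule these residuals and every other entry of $\zeta$. This determines all within-task differences. Now $W=W_0+\sigma\bar\zeta$, where $W_0\sim N(0,3-\rho)$ is known and $\bar\zeta$ is independent of everything known. The best guess is the sign of $W_0$.

Centered jointly Gaussian variables with correlation $r$ differ in sign with probability $\arccos(r)/\pi$. The conditional error is therefore

$$\frac1\pi\arcsin\sqrt{\rho/3}\ \ge\ \frac1\pi\sqrt{\rho/3}.$$

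**Averaging.** Outside the given pair, at most $N/D$ classes have color $i$. Given that the pair is split, the other $C-1$ classes of task $t$ are uniform among $N-2$ classes. Since $N\ge2C$,

$$\mathbb E\,n\le1+\frac{C-1}{N-2}\cdot\frac ND\le1+\frac CD .$$

Thus $\mathbb E[1/\rho]\le3C/D$, and Jensen's inequality gives $\mathbb E\sqrt\rho\ge\sqrt{D/(3C)}$.

The pairs have total mass at least $3/4$, and each is split with probability $(N-C)/(N-1)\ge1/2$. Every rule therefore errs with probability at least

$$\frac34\cdot\frac12\cdot\frac1{3\pi}\sqrt{\frac DC}=\frac1{8\pi}\sqrt{\frac DC}.$$

Apply Lemma 5 and let $\epsilon\to0$. □

### Ceiling Theorem (Theorem 4)

**Parameters.** Put $\ell_0=\lceil24\log N\rceil$. There are two cases.

- *Case A: $d-2\ge N\ell_0$.* Use a single group, and let $\ell=\lfloor(d-2)/N\rfloor$.
- *Case B: $d-2<N\ell_0$.* Let $\ell=\ell_0$ and $k=\lfloor(d-2)/(2C\ell)\rfloor$, so that $k<T/2$. If $k=0$, the claimed bound exceeds one for large $K$, and an instance from Theorem 3 suffices. Otherwise, use groups with sizes in $[k,2k)$.

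Choose $N\ell$ points $a_j\in\mathbb R^{d-2}$ such that every set of at most $d-2$ of them is linearly independent. Assign $\ell|G|$ points to each group $G$, and let $X$ be uniform over the resulting inputs $(p_G,a_j)$. In both cases, the groups that meet any one task own at most $d-2$ points in total.

**The experiment.** For each point $a_j$ and class $y$ of the same group, draw an independent standard exponential variable $E_{j,y}$. Let $V_G$ be the span of the points of $G$. For $y\in G$, define the component of $\xi_y$ in $V_G$ by

$$\xi_y\cdot a_j=-E_{j,y}\quad\text{for every point }a_j\text{ of }G .$$

Let its component in $V_G^\perp$ be an independent Gaussian with covariance $H^2I$, where $H$ will be large.

The hard label at $a_j$ is $\arg\min_{y\in G}E_{j,y}$. Each class thus wins a binomial number of points with mean $\ell$. By Chernoff bounds, all these numbers lie in $(\ell/2,2\ell)$, except with probability at most

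$$\delta:=2Ne^{-\ell/8}\le2e^{-\ell/12}\le\min\{1/8,\ 24/\ell\}.$$

**What remains hidden.** Fix $\tau$. Let $n_{G,t}$ be the number of classes of $G$ in task $t$. For a point $a_j$ of $G$ and a task with $n_{G,t}>0$, put

$$\mu_{j,t}=\min_{y\in G,\ \tau(y)=t}E_{j,y},\qquad F_{j,y}=E_{j,y}-\mu_{j,\tau(y)} .$$

By memorylessness, the $\mu_{j,t}$ are independent exponentials with rates $n_{G,t}$, and they are independent of $F$. Given $(\tau,F,X)$, the hard label therefore lies in task $t$ with probability $n_{G,t}/|G|$. A rule that sees only $(\tau,F,X)$ has accuracy at most

$$\alpha_0=\mathbb E\max_tn_{G,t}/|G| .$$

We show that the within-task differences reveal almost nothing beyond $F$. By linear independence, for each task $t$ there is a vector $c_t$ with $c_t\cdot a_j=\mu_{j,t}$ for every point of every group that meets $t$. Take the solution of least norm.

The vectors $\xi'_y=\xi_y+c_{\tau(y)}$ have the same within-task differences as $\xi$. The $V_G$-component of $\xi'_y$ has inner products $-F_{j,y}$ with the points of $G$, so it is determined by $F$. Given $(\tau,E)$, its other component is the original Gaussian, shifted by a vector of norm at most $\|c_{\tau(y)}\|$.

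Deleting these shifts changes the conditional law of $\xi'$ by at most $\min\{1,\sum_y\|c_{\tau(y)}\|/H\}$ in total variation. The resulting law depends only on $(\tau,F)$. By dominated convergence, property 2 of Lemma 5 holds with $\alpha=\alpha_0+o(1)$ as $H\to\infty$.

**Conclusion.** In Case A, $\alpha_0=1/T$ and $\ell\ge d/(4N)$. Hence

$$\frac{\alpha_0}{1-\delta}\le\frac1T+\frac{48}{T\ell}\le\frac1T+\frac{192\,C}d .$$

In Case B, each $n_{G,t}$ is hypergeometric with mean $|G|/T\le1$. Its moment generating function is at most that of the corresponding binomial [13, Theorem 4], so $\mathbb E e^{n_{G,t}}\le e^{e-1}$. It follows that $\mathbb E\max_tn_{G,t}\le\log T+2$, and

$$\frac{\alpha_0}{1-\delta}\le\frac{2(\log T+2)}k\le\frac{KC\log^2N}d .$$

Apply Lemma 5 with $H$ large and $\epsilon$ small, and absorb the remainders into $K$. □

## Appendix F

### Unlabeled Data Corollary (Corollary 2)

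The proof of Lemma 5 uses the fixed law of $X$ only to ensure that this law, and the unlabeled sample, reveal nothing about $\xi$. For a corrector with $m=0$, the law may therefore depend on $\xi$.

Take the experiment of Theorem 3 with $D=1$, but set

$$s=\nu\sigma'-\sigma(\zeta_{y,1}-\zeta_{y',1}),$$

where $\sigma'$ is a new uniform sign and $\nu>0$. Then $W=\nu\sigma'$, and every class still has mass $1/N$.

On a split pair, reveal the same variables as before. The only observation that involves $\sigma'$ is then $\nu\sigma'-\sigma\bar\zeta$, where $\bar\zeta\sim N(0,1/C)$ is independent. As $\nu\to0$, the least possible error on split pairs tends to $1/2$. Split pairs have expected mass at least $3/8$, so $\mathcal E_0\ge3/16$. □

### Fixed Order Corollary (Corollary 3)

The proof of Lemma 5 does not use the law of $\tau$, so it applies to a fixed order. Form $C$ groups, each containing one class from every task. Choose the group uniformly, and independently choose $X'$ uniformly from $T$ distinct unit vectors $a_1,\dots,a_T\in\mathbb R^2$.

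Let $\xi_y=a_{\phi(\tau(y))}$, where $\phi$ is a uniform permutation of $[T]$. Every class has mass $1/N$, and all within-task differences vanish. At $X'=a_i$, the hard label lies in task $\phi^{-1}(i)$, which is uniform. Lemma 5 applies with $\alpha=1/T$ and $\delta=0$. □

## Appendix G: Related work

**Task inference.** Kim et al. [5] decompose class-IL into within-task prediction and task-ID prediction, and relate the latter to out-of-distribution detection. Our results quantify how far the first component determines the second when unlabeled inputs are available.

**Correcting heads.** Bias correction [6] fits its parameters on labeled exemplars, and the methods of [3, 17] use stored task statistics. Vongkulbhisal et al. [16] merge classifiers with different label sets using unlabeled data, relying on classes shared between them. Here the label sets are disjoint.

**Balancing predictions.** Matching predicted label frequencies on unlabeled data is an established device [14, 15], and estimating a shift by making a rank statistic look null goes back to Hodges and Lehmann [8]. The rank corrector combines these two ideas. What we add is the proof that a random class order supplies the null hypothesis, and that passing the test forces nearly Bayes-optimal predictions at the minimax rate.
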